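# The maximum number of long-lived holes in the diffusion geometry of a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale-variant features of Tran, Vo, and Hasegawa are persistence diagrams of the random-walk distributions on a network. For $N$ nodes, the $l$-dimensional diagram is read from a filtration with order $N^{l+2}$ simplices. We determine how much of this size is needed. For every undirected weighted network and every timescale, the number of $l$-dimensional holes with lifetime above $\epsilon$ is $O(N)$ for $l=1$ and $O(N^{1+l/2})$ for $l\ge2$, with constants depending only on $l$ and $\epsilon$. When $\epsilon$ is below a constant depending on $l$, sparse unweighted networks attain these orders throughout any fixed interval $[1,T]$ of timescales. The same orders therefore give the worst-case size of the smallest filtration that reproduces the diagram to a small fixed additive error. At a fixed timescale $\tau\ge1$, the exponents remain valid whenever $\epsilon\log N\to\infty$. For $l\ne2$, they fail at $\epsilon=c/\log N$ for some $c>0$.

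## I. Introduction

Diffusion turns a network into a geometric object. Tran, Vo, and Hasegawa [1] represent each node by the distribution, at time $\tau$, of a random walker released from it. They characterize the network by the persistent homology of these points as $\tau$ varies. Their experiments stop at loops, since holes of dimension $l$ involve $O(N^{l+2})$ simplices. As a remedy, they suggest smaller filtrations, including Sheehy's approximation [2].

Existing results do not say how well this remedy can work. Linear bounds on approximate filtrations and on long-lived holes require bounded doubling or ambient dimension [2,3], whereas these points lie in $\mathbb R^N$. General metric spaces can have order $N^{l+1}$ holes of dimension $l$ [4], and they admit no linear-size approximation [5].

Herein, we find the exact exponent for diffusion point clouds. A probability vector has only a bounded number of coordinates that matter at a fixed precision. We group simplices according to how their vertices share these coordinates. A group cancels in homology as soon as two of its maximal vertices have unshared coordinates. In each surviving group, every coordinate outside one vertex is used at least twice, which halves the cost of choosing the other vertices.

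For $l\ge2$ and a fixed lifetime, this leaves $O(N^{1+l/2})$ holes, the square root of the size of the filtration. For loops it leaves $O(N)$. We construct unweighted networks that match both bounds at a small fixed lifetime, so linear-size approximation already fails for two-dimensional holes. We also show that superlinear counts require unequal node strengths, and that the dimension of a long-lived hole is bounded independently of $N$.

## II. Method

### A. Long-lived holes

Let $\mathcal G$ have $N$ nodes, symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$, and strengths $W_i=\sum_jw_{ij}$. Its random walk Laplacian $L$ has entries $\delta_{ij}-w_{ij}/W_i$, with a zero row when $W_i=0$. The point cloud at timescale $\tau>0$ consists of the rows $x_1,\dots,x_N$ of $e^{-\tau L}$, with the Euclidean distance.

Let $D^{(2)}_{(l),\tau}(\mathcal G)$ be its $l$-dimensional Vietoris–Rips persistence diagram over any fixed field. The scale-variant diagram of Ref. [1] stacks these diagrams over finitely many timescales. For $l\ge1$ and $\epsilon>0$, we count with multiplicity

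$$
B_l(\mathcal G,\tau,\epsilon)=\#\{(b,d)\in D^{(2)}_{(l),\tau}(\mathcal G): d-b>\epsilon\}. \tag{1}
$$

The relevant exponents are

$$
\rho_0=\rho_1=1,\qquad \rho_l=1+l/2\quad(l\ge2). \tag{2}
$$

We index complexes by squared distance. Thus $X_s$ consists of the sets of nodes whose points have squared diameter at most $s$. Births and deaths always refer to ordinary distance.

### B. Compression of the filtration

Fix an integer $k\ge1$. Round $x_i$ down coordinatewise, and round its squared norm up:

$$
y_i=\lfloor kx_i\rfloor/k,\qquad \nu_i=\lceil k\|x_i\|^2\rceil/k,\qquad u_i=(y_i,\nu_i).
$$

Each $y_i$ has at most $k$ nonzero coordinates. Write $(y,\nu)\preceq(y',\nu')$ if $\nu=\nu'$ and $y$ is obtained from $y'$ by setting some coordinates to zero. A *fragment* is a pair $u=(y_u,\nu_u)$ with $u\preceq u_i$ for some $i$. Equal pairs count as one fragment. Define

$$
g(u,v)=\nu_u+\nu_v-2\langle y_u,y_v\rangle. \tag{3}
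$$

Let $\tilde X_s$ consist of the sets $\sigma$ of fragments such that $g(u,v)\le s$ for all $u,v\in\sigma$, including $u=v$.

For a nonempty antichain $A$ of fragments, let ${\downarrow}A$ be the set of fragments below or equal to a member of $A$. A coordinate is *private* if it occurs in the support of exactly one member, and *shared* if it occurs in at least two. We call $A$ *tight* if at most one member has a private coordinate.

Group the simplices of $\tilde X_s$ by their antichains of maximal elements. Only groups with a tight antichain contribute to homology. Moreover, for $m\ge1$,

$$
\#\{\sigma:\ 1\le|\sigma|\le m,\ \sigma\subseteq{\downarrow}A\text{ for a tight }A\text{ with }|A|\le m\}\le2^{5km^2}N^{\rho_{m-1}} \tag{4}
$$

(see Appendix A).

### C. Realization by unweighted networks

A family of probability vectors has *denominator* $\Delta$ if all entries are integer multiples of $1/\Delta$. Let $V_s$ be its Vietoris–Rips complex at squared distance $s$. The family *carries $R$ holes of dimension $l$ across a gap $\gamma$* if $H_l(V_s)\to H_l(V_{s+\gamma})$ has rank at least $R$ for some $s\ge0$.

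There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $n$ probability vectors with denominator $\Delta$ carry $R\ge1$ holes of dimension $l\ge1$ across a gap $\gamma\in(0,1]$. Let $T\ge1$ and $N\ge C_0n\Delta T^2/\gamma^4$. Then some connected, unweighted, bipartite network with $N$ nodes and at most $2N$ edges satisfies

$$
B_l(\mathcal G,\tau,c_0\gamma)\ge R\qquad\text{for all }\tau\in[1,T] \tag{5}
$$

(see Appendix B).

## III. Results

### A. Maximum number of long-lived holes

For $\tau,\epsilon>0$, put

$$
k=\left\lceil\frac{7}{\epsilon\max\{\epsilon,e^{-4\tau}\}}\right\rceil\le\left\lceil\frac7{\epsilon^2}\right\rceil. \tag{6}
$$

Every network with $N$ nodes satisfies, for every $l\ge1$,

$$
\boxed{B_l(\mathcal G,\tau,\epsilon)\le2^{6(l+1)^2k}\,N^{\rho_l}} \tag{7}
$$

(see Appendix A). By Eq. (6), the prefactor is bounded independently of $\tau$.

The exponent is optimal. For each $l\ge1$ there is $\epsilon_l>0$, and for each $T\ge1$ there is $c_{l,T}>0$, such that the following holds. For all sufficiently large $N$, some connected, unweighted, bipartite network with $N$ nodes and at most $2N$ edges satisfies

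$$
\boxed{B_l(\mathcal G,\tau,\epsilon_l)\ge c_{l,T}\,N^{\rho_l}\qquad\text{for all }\tau\in[1,T]} \tag{8}
$$

(see Appendix C).

In particular, fix the timescales $1,\dots,K$ used in Ref. [1], and fix $\epsilon\le\epsilon_l$. The maximum number of points with lifetime above $\epsilon$ in the scale-variant diagram is $\Theta(N^{\rho_l})$. For $l=1,2,3,4$, the orders are $N$, $N^2$, $N^{5/2}$, and $N^3$.

### B. Size of approximate filtrations

Call a simplicial filtration an *$\epsilon$-approximation in dimension $l$* if its $l$-dimensional diagram is within bottleneck distance $\epsilon$ of $D^{(2)}_{(l),\tau}(\mathcal G)$.

Such a filtration needs a separate $l$-simplex to create each hole of lifetime above $2\epsilon$. Conversely, take one disjoint $(l+1)$-simplex for each such hole $(b,d)$, inserting its boundary at $b$ and its interior at $d$. This is an $\epsilon$-approximation. The least possible number of simplices therefore lies between $B_l(\mathcal G,\tau,2\epsilon)$ and $2^{l+2}B_l(\mathcal G,\tau,2\epsilon)$.

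For fixed $l\ge1$, $\tau\ge1$, and $\epsilon\le\epsilon_l/2$, the worst case of this least number is $\Theta(N^{\rho_l})$. Since all distances are at most $\sqrt2$, the lower bound also applies to multiplicative approximations with a factor close enough to $1$.

The optimal filtration just described uses the diagram itself. Section II B gives one that is defined directly from the point cloud. Take $k=\lceil7/\epsilon^2\rceil$, and keep the simplices of $\tilde X_s$ counted in Eq. (4) with $m=l+2$. For $l\ge1$, this filtration has

$$
O_{l,\epsilon}\big(N^{(l+3)/2}\big) \tag{9}
$$

simplices. It is an $\epsilon$-approximation in every dimension up to $l$ (see Appendix A).

### C. Effects of node strength and hole dimension

Let $k$ be as in Eq. (6). If all strengths are positive and $\max_iW_i\le\kappa\min_iW_i$, then

$$
B_l(\mathcal G,\tau,\epsilon)\le(2k+1)(k^2\kappa)^lN. \tag{10}
$$

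Thus regular networks have only linearly many long-lived holes in each dimension.

For every network, whatever its size or strengths,

$$
B_l(\mathcal G,\tau,\epsilon)=0\qquad\text{if }l\ge k4^k. \tag{11}
$$

Both statements are proved in Appendix D. Together with Eq. (7), Eq. (11) shows that the number of holes of lifetime above a fixed $\epsilon$, summed over all dimensions, is at most polynomial in $N$.

### D. Considerations on the minimum lifetime

Fix $l\ge1$ and $\tau\ge1$, and let $\epsilon$ decrease with $N$. Then $k=O(1/\epsilon)$, so Eq. (7) gives $B_l\le N^{\rho_l+o(1)}$ whenever $\epsilon\log N\to\infty$.

For $l\ne2$, this range is optimal. Given $\alpha>0$ and $T\ge1$, there is $c>0$ such that, for infinitely many $N$, some connected unweighted network satisfies

$$
B_l\!\left(\mathcal G,\tau,\frac c{\log N}\right)\ge
\begin{cases}N^{3/2-\alpha},&l=1,\\ N^{l-\alpha},&l\ge3,\end{cases}
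\qquad\text{for all }\tau\in[1,T]. \tag{12}
$$

For $\alpha<1/2$, both exponents exceed $\rho_l$. In these dimensions, the prefactor in Eq. (7) therefore cannot be replaced by $2^{o(1/\epsilon)}$.

Equation (11) is sharp in the same sense. At fixed $\tau\ge1$, the highest dimension in which some network has a hole of lifetime above $\epsilon$ is $2^{\Theta(1/\epsilon)}$ as $\epsilon\to0$. These examples are constructed in Appendix E.

## IV. Concluding remarks and discussion

We determined the largest number of long-lived holes in a diffusion point cloud, and with it the limit on compressing its filtration. The results are asymptotic. The constants in Eq. (7) are large and $\epsilon_l$ is small, so we do not claim a practical speedup.

Our question comes from the closing discussion of Ref. [1]. The closest upper bound is that of Edelsbrunner, Kahle, and Kanazawa [3], which is linear in fixed ambient dimension. We follow them in bounding a persistent Betti number by the Betti number of a rounded complex. In unbounded dimension, packing does not control that complex, and we use cancellation instead. Earlier lower bounds on approximation concern general metrics [5] or Čech filtrations with vanishing error [6].

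Goff [7] constructed Rips complexes in $\mathbb R^5$ with order $N^{(l+1)/2}$ holes, without a lifetime requirement. Our linear example for loops, two cliques joined by a matching, is a case of his Lemma 3.3. Its extension in Appendix C has the homology of an edge-inflated simplex in the sense of Ref. [8]. A precursor of our cancellation is the description of clique complexes of line graphs in Ref. [9]. The count of tight antichains is a fractional-cover argument of the kind used by Friedgut and Kahn [10]. The example for $l\ge3$ in Eq. (12) adapts Behrend's use of lattice points on a sphere [11].

Two questions remain open. We do not know whether $1/\log N$ is also the transition for $l=2$. We also do not know whether the direct construction in Eq. (9) can be reduced by the remaining factor $N^{1/2}$.

## Appendix A: Proof of the upper bound

### 1. Rounding

Let $Z$ be the diagonal matrix of strengths, with $1$ in place of each zero. The matrix $Z^{1/2}LZ^{-1/2}$ is symmetric with spectrum in $[0,2]$. Hence every $2\times2$ principal minor of $Z^{1/2}e^{-\tau L}Z^{-1/2}$ is at least $e^{-4\tau}$. Diagonal conjugation preserves these minors, so for $i\ne j$,

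$$
e^{-4\tau}\le x_i(i)x_j(j)-x_i(j)x_j(i)\le\|x_i-x_j\|\,\|x_j\|\le\|x_i-x_j\|.
$$

Every death is a pairwise distance. With $k$ as in Eq. (6), each hole counted in Eq. (1) thus satisfies $d^2-b^2\ge(d-b)d>7/k$.

For any $k$,

$$
\langle x_i,x_j\rangle-\langle y_i,y_j\rangle=\langle x_i-y_i,x_j\rangle+\langle y_i,x_j-y_j\rangle\in[0,2/k].
$$

It follows that $0\le g(u_i,u_j)-\|x_i-x_j\|^2\le6/k$ for all $i,j$. Let $\hat X_s$ consist of the node sets on which $g(u_i,u_j)\le s$ for all $i,j$, including $i=j$. Then

$$
\hat X_s\subseteq X_s\subseteq\hat X_{s+6/k}. \tag{A1}
$$

A hole with $d^2-b^2>7/k$ is alive throughout $[s,s+6/k]$, where $s=\lceil kb^2\rceil/k\in[0,2]$. The inclusion $X_s\subseteq X_{s+6/k}$ factors through $\hat X_{s+6/k}$. Writing $\beta_l$ for the Betti number, we obtain

$$
B_l\le(2k+1)\max_s\beta_l(\hat X_s). \tag{A2}
$$

Next, define $\iota(i)=u_i$. For each fragment $u$, choose a node $\pi(u)$ with $u\preceq u_{\pi(u)}$. Since entries are nonnegative, $g$ cannot increase when either argument moves up in the order. Hence $\iota:\hat X_s\to\tilde X_s$ and $\pi:\tilde X_s\to\hat X_s$ are simplicial.

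For the same reason, the union of a simplex with its image under either composite is a simplex. Both composites are therefore contiguous to the identity. The maps do not depend on $s$, so $\hat X$ and $\tilde X$ have the same persistent homology.

### 2. Cancellation

Fix $s$, and let $F_A$ be the set of simplices of $\tilde X_s$ whose maximal elements form $A$. A nonempty face of such a simplex either lies in $F_A$ or has a strictly smaller down-set. Adding the groups in increasing order of $|{\downarrow}A|$ thus filters the chain complex, with one quotient $C(F_A)$ for each $A$.

We claim that **$C(F_A)$ is acyclic unless $A$ is tight.**

Assume $F_A$ is nonempty. Up to a shift in degree, $C(F_A)$ is the augmented chain complex of

$$
\Lambda=\{\omega\subseteq{\downarrow}A\setminus A:\ A\cup\omega\in\tilde X_s\}.
$$

For $w\in{\downarrow}A$, let $w^\circ$ be its restriction to the shared coordinates, and put $a(w)=\nu_w-\|y_{w^\circ}\|^2$. Suppose distinct $u,v\in A$ both have private coordinates. Then $u^\circ,v^\circ\notin A$, because $A$ is an antichain.

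Take $\sigma\in F_A$. If $w,w'\in\sigma$ satisfy $w\preceq u$ and $w'\preceq v$, their supports meet only in shared coordinates. Therefore

$$
s\ge g(w,w')=a(w)+a(w')+\|y_{w^\circ}-y_{w'^\circ}\|^2.
$$

So $a(w)$ and $a(w')$ cannot both exceed $s/2$. For one of $u,v$, say $v$, every $w\in\sigma$ with $w\preceq v$ consequently has $2a(w)\le s$. For these $w$,

$$
g(w,v^\circ)=2a(w)\le s,\qquad g(v^\circ,v^\circ)=2a(v)\le s.
$$

Every other $w\in\sigma$ lies below a different member of $A$. It avoids the private coordinates of $v$, so $g(w,v^\circ)=g(w,v)\le s$. Hence $\sigma\cup\{v^\circ\}\in F_A$.

Thus $\Lambda$ is the union of the closed stars of $u^\circ$ and $v^\circ$, where we omit a star if its center is not a vertex of $\Lambda$. A single star is a cone. If both occur, their intersection is also a cone, because $g(u^\circ,v^\circ)=g(u,v)\le s$ and simplices are defined by pairwise conditions. The Mayer–Vietoris sequence proves the claim.

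### 3. Counting

We use Shearer's inequality [12] in the following form. Let $\mathcal A$ be a finite set of tuples, and let the index sets $J_1,\dots,J_p$ cover each position at least twice. Then $|\mathcal A|^2$ is at most the product of the sizes of the projections of $\mathcal A$ onto the $J_j$.

List a tight antichain as $v_0,\dots,v_{m-1}$, so that only $v_0$ may have private coordinates. Let $S_j$ be the support of $v_j$, and put $S_{ij}=S_i\cap S_j$. For $j\ge1$, tightness gives $S_j=\bigcup_{i\ne j}S_{ij}$.

The sets $S_0,S_{01},\dots,S_{0,m-1}$ all lie in the support of a single $y_i$. They can be chosen in at most $N2^{km}$ ways. For $m\le2$, they determine all the supports.

For $m\ge3$, it remains to choose the array $(S_{ij})_{1\le i<j\le m-1}$. The entries involving a given $j$ have at most $N2^{km}$ joint values, and each entry involves two indices. By Shearer's inequality, there are at most $(N2^{km})^{(m-1)/2}$ arrays.

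A fragment with support $S$ has at most $\binom k{|S|}$ possible vectors and $k$ possible values of $\nu$, hence at most $4^k$ possibilities. Altogether, there are at most $2^{3km^2}N^{\rho_{m-1}}$ tight antichains of size $m$.

If $|A|\le m$, then ${\downarrow}A$ has at most $(m2^k)^m$ nonempty subsets of size at most $m$. Since $m(m2^k)^m\le2^{2km^2}$, Eq. (4) follows.

### 4. Conclusion

By the cancellation, $\beta_l(\tilde X_s)$ is at most the number of $l$-simplices whose maximal elements form a tight antichain. Equation (4) with $m=l+1$, together with Eq. (A2), proves Eq. (7).

For Eq. (9), let $Y_s\subseteq\tilde X_s$ consist of the simplices contained in ${\downarrow}A$ for some tight $A$ with $|A|\le l+2$. This subcomplex is a union of whole groups. Every omitted group is either acyclic or has no chains in degrees up to $l+1$. Hence $H_j(\tilde X_s,Y_s)=0$ for $j\le l+1$, and the inclusion induces isomorphisms in degrees up to $l$.

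The $(l+1)$-skeleton of $Y_s$ is the filtration of Section III B, and Eq. (4) bounds its size. With $k=\lceil7/\epsilon^2\rceil$, Eq. (A1) is an $\epsilon$-interleaving in ordinary distance. Finite filtrations that are $\epsilon$-interleaved have diagrams within bottleneck distance $\epsilon$ [13], which completes the proof.

## Appendix B: Construction of the networks

### 1. The network

Let $m_0$ be a large absolute constant, fixed below. Replace each given vector $f$ by $\frac12(f,1)$, and split each coordinate into $m_0$ equal parts. The new vectors $f_x$ have a common positive coordinate and norm at most $m_0^{-1/2}$. Their denominator is $\Delta'=2m_0\Delta$, and they carry $R$ holes across the gap $\gamma'=\gamma/(4m_0)$. From now on, $V_s$ refers to these vectors.

For an integer $M$, build the following network.

- There is a *probe* $x$ for each vector and a *hub* $a$ for each coordinate in use.
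- Probe $x$ is joined to hub $a$ by $\Delta'Mf_x(a)$ paths of length two. Their middle nodes are the *connectors* of $x$.
- A hub with $m_a$ connectors receives at least $Mm_a$ *leaves*.

This network is connected and bipartite. By adding leaves, we can give it any number $N\ge4n\Delta'M^2$ of nodes. Every edge meets a connector or a leaf, so there are at most $2N$ edges.

### 2. Its point cloud

The walker makes a Poisson number of jumps with mean $\tau$. Compare it with a modified walker that always jumps from a hub to a uniformly chosen leaf of that hub. The two can be coupled to agree up to time $T$, except with probability at most $T/M$.

After at least one jump, the modified walker occupies any given leaf or connector with probability at most $1/M$. This part of its distribution has norm at most $M^{-1/2}$, and we discard it. The remaining vector $q$ is within $\zeta=2T/M+M^{-1/2}$ of the true diffusion vector.

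Starting from probe $x$, the modified walker is at $x$ after $2j$ jumps with probability $2^{-j}$. Otherwise it is at a hub distributed according to $f_x$. Put $C_\tau=\cosh(\tau/\sqrt2)$ and $S_\tau=\sinh(\tau/\sqrt2)$, and let $e_v$ be the unit vector at node $v$. Summing over the number of jumps gives:

| Starting node | $e^\tau q$ |
|---|---|
| probe $x$ | $C_\tau e_x+(\cosh\tau-C_\tau)f_x$ |
| connector $v$ between $x$ and $a$ | $e_v+\frac{S_\tau}{\sqrt2}e_x+\frac{\sinh\tau}2e_a+\big(\frac{\sinh\tau}2-\frac{S_\tau}{\sqrt2}\big)f_x$ |
| hub $a$ | $\cosh\tau\,e_a$ |
| leaf $v$ of $a$ | $e_v+\sinh\tau\,e_a$ |

For distinct probes, $\|q_x-q_{x'}\|^2=s_0+\theta^2\|f_x-f_{x'}\|^2$, where

$$
s_0=2e^{-2\tau}C_\tau^2,\qquad \theta=e^{-\tau}(\cosh\tau-C_\tau)\ge\tfrac14(1-e^{-\tau})^2>\tfrac1{11}\quad(\tau\ge1).
$$

Call a node *foreign* to $x$ if it is neither a probe nor a connector of $x$. Omit the terms containing $f$ for the moment. The squared distance from a probe to a hub or leaf then exceeds $s_0$ by $e^{-2\tau}(\sinh^2\tau-S_\tau^2)$. For a foreign connector, the excess is the smaller quantity

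$$
\tfrac14e^{-2\tau}(\sinh^2\tau-2S_\tau^2).
$$

This quantity is positive by strict convexity of $\sinh$, and it tends to $1/16$ as $\tau\to\infty$. Its infimum $\mu$ over $\tau\ge1$ is therefore positive.

Moving two points of the unit ball by at most $\eta$ each, within the ball, changes their squared distance by at most $8\eta$. Fix $m_0$ so that $8m_0^{-1/2}\le\mu/4$. With the terms containing $f$ restored, squared distances between probes are at most $s_0+\mu/4$. Those from a probe to foreign nodes are at least $s_0+3\mu/4$.

Finally, take $M=\lceil C_1T/\gamma^2\rceil$. For a large absolute constant $C_1$, we have $8\zeta\le\min\{\mu/5,\theta^2\gamma'/4\}$.

### 3. Survival of the holes

Choose $s$ so that $H_l(V_s)\to H_l(V_{s+\gamma'})$ has rank at least $R$, and put

$$
t=s_0+\theta^2(s+\gamma'/4),\qquad t'=s_0+\theta^2(s+3\gamma'/4).
$$

Let $P_t\subseteq X_t$ be the subcomplex spanned by the probes. Then $V_s\subseteq P_t\subseteq P_{t'}\subseteq V_{s+\gamma'}$. Thus $H_l(P_t)\to H_l(P_{t'})$ has rank at least $R$.

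Since $V_{s+\gamma'}$ is not a full simplex, $t'\le s_0+\mu/4$. No probe is therefore adjacent in $X_{t'}$ to a node foreign to it. Every simplex either consists of probes or contains at most one probe. For $l\ge1$, the boundary of a simplex of the second kind contains no $l$-simplex of $P_{t'}$. Hence $H_l(P_{t'})\to H_l(X_{t'})$ is injective.

At least $R$ holes consequently have $b^2\le t<t'<d^2\le2$. Their lifetimes exceed $(t'-t)/(2\sqrt2)\ge c_0\gamma$. This proves Eq. (5).

## Appendix C: Proof of the lower bound

### 1. Joining with isolated points

Let $\Phi_1,\dots,\Phi_l$ be finite families of nonnegative integer vectors. Suppose all the vectors have coordinate sum $\lambda r$ and the same squared norm $\nu\le\lambda^2r$, where $\lambda$ and $r$ are positive integers.

For $0\le h\le\nu$, define a clique complex $Y(h)$ on the disjoint union of the families. Two vectors are adjacent if they belong to the same family or have inner product at least $h$.

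Let $E_0,\dots,E_l,E'_1,\dots,E'_n$ be the indicator vectors of disjoint blocks of $r$ new coordinates each. For a large integer $Q$, consider

$$
\phi+QE_i+(2l+1)E_0\quad(\phi\in\Phi_i),\qquad
v_j=2\sum_{i=1}^lE_i+(Q+1)E'_j+\lambda E_0\quad(1\le j\le n).
$$

All have coordinate sum $\Delta=(Q+2l+1+\lambda)r$. Their squared distances are as follows.

| Pair | Squared distance |
|---|---|
| same family | at most $2\nu$ |
| different families | $2Q^2r+2\nu-2\langle\phi,\phi'\rangle$ |
| $v_j$ and a family member | $2Q^2r-2Qr+O_{l,\lambda}(r)$ |
| $v_j$ and $v_{j'}$ | $2Q^2r+(4Q+2)r$ |

Choose $Q$ large in terms of $l$ and $\lambda$. At squared threshold $2Q^2r+2\nu-2h$, the Vietoris–Rips complex is then the join of $Y(h)$ with $n$ isolated points. Dividing by $\Delta$ gives probability vectors with denominator $\Delta=\Theta_{l,\lambda}(r)$.

The group $\tilde H_l$ of this join is naturally a sum of $n-1$ copies of $\tilde H_{l-1}(Y(h))$. For $0\le h'<h\le\nu$, the vectors therefore carry

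$$
(n-1)\operatorname{rank}\big[\tilde H_{l-1}(Y(h))\to\tilde H_{l-1}(Y(h'))\big] \tag{C1}
$$

holes of dimension $l$ across the gap $2(h-h')/\Delta^2$.

### 2. Families with shared labels

Let $l\ge2$. Use coordinates $(\{i,j\},a)$, where $1\le i<j\le l$ and the label $a$ lies in $\{1,\dots,q\}$. Let $\Phi_i$ consist of all $q^{l-1}$ vectors

$$
\sum_{j\ne i}e_{(\{i,j\},a_j)}.
$$

Here $r=1$, $\lambda=\nu=l-1$, and $Y(1)=Y(1/2)=:Y$. Vectors from $\Phi_i$ and $\Phi_j$ are adjacent exactly when they give $\{i,j\}$ the same label.

Filter $Y$ by the number of families that a simplex meets. A simplex meeting exactly the families indexed by $I$ determines one label for each pair in $I$. Given $I$ and these labels, its part in each family is an arbitrary nonempty set of vectors consistent with the labels.

The corresponding summand of the quotient chain complex is thus a tensor product of chain complexes of full simplices, shifted by $|I|-1$. Its homology is one-dimensional and lies in degree $|I|-1$. As in cellular homology, $H_*(Y)$ is computed by a complex with $\binom l{p+1}q^{\binom{p+1}2}$ generators in degree $p$. The top degree is $l-1$, so

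$$
\beta_{l-1}(Y)\ge q^{\binom l2}-l\,q^{\binom{l-1}2}. \tag{C2}
$$

Take $n=q^{l-1}$. By Eqs. (C1) and (C2), the resulting $(l+1)n$ vectors carry $(1-o(1))n^{1+l/2}$ holes of dimension $l$. The denominator and the gap depend only on $l$.

For loops, take the two families of the case $l=2$ and omit the $v_j$. By Eq. (C2), these $2q$ vectors carry at least $q-2$ one-dimensional holes.

In either case, apply Eq. (5) with the largest $q$ that $N$ permits. This proves Eq. (8).

## Appendix D: Proofs of the bounds on strength and dimension

### 1. Comparable strengths

Reversibility gives $\sum_ix_i(j)=\sum_i(W_j/W_i)x_j(i)\le\kappa$. Each coordinate thus lies in at most $k\kappa$ supports of the $y_i$, and each support meets at most $k^2\kappa$ others.

Let $z$ minimize $\nu_z$, and call a vertex $i$ of $\hat X_s$ *heavy* if $\nu_i+\nu_z>s$. A heavy vertex can be adjacent only to vertices whose supports meet its own. The simplices without heavy vertices, if there are any, form a cone with apex $z$.

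Hence $\beta_l(\hat X_s)$ is at most the number of $l$-simplices containing a heavy vertex, which is at most $N(k^2\kappa)^l$. Equation (A2) gives Eq. (10).

### 2. High dimensions

We use the skew form of Bollobás's theorem [14]. Suppose that sets $I_j,J_j$ of size at most $k$ satisfy $I_j\cap J_j=\emptyset$, and $I_j\cap J_{j'}\ne\emptyset$ for $j<j'$. Then there are at most $\binom{2k}k$ pairs.

A clique complex with $\tilde H_l\ne0$ contains nonadjacent pairs $(a_j,b_j)$, $0\le j\le l$, such that $a_j$ is adjacent to $b_{j'}$ whenever $j<j'$. To see this, pass to a minimal induced subcomplex with $\tilde H_l\ne0$, and choose a vertex $a_0$. It has a non-neighbor $b_0$, since the subcomplex is not a cone. If $l\ge1$, minimality and Mayer–Vietoris show that the link of $a_0$ has $\tilde H_{l-1}\ne0$. Continue inside this link.

Apply this to $\hat X_s$, and retain at least $(l+1)/k$ indices with a common value of $\nu_{b_j}$. For retained $j<j'$, Eq. (3) gives $\langle y_{a_j},y_{b_{j'}}\rangle>\langle y_{a_j},y_{b_j}\rangle$. Hence $y_{b_{j'}}(c)>y_{b_j}(c)$ for some $c$ in the support of $y_{a_j}$. The sets

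$$
I_j=\{(c,\,ky_{b_j}(c)+1):y_{a_j}(c)>0\},\qquad J_j=\{(c,p):p\in\mathbb Z,\ 1\le p\le ky_{b_j}(c)\}
$$

therefore satisfy the hypotheses of the theorem. It follows that $l+1\le k4^k$, and Eq. (A2) gives Eq. (11).

## Appendix E: Examples with small lifetimes

We may assume $0<\alpha<1$. For Eq. (12), we construct $O(n)$ probability vectors with denominator $O(r)$ and gap $\Theta(1/r)$, where $r=\Theta(\log n)$. Equation (5) then gives $N=n^{1+o(1)}$ nodes and lifetimes above $c/\log N$.

### 1. Loops

Encode $z\in\{\pm1\}^r$ by the probability vector $(1+z,1-z)/(2r)$. Two sign vectors with correlation $\langle z,z'\rangle/r=\eta$ then have squared distance $(1-\eta)/r$.

Fix a small $\delta>0$, and then a sufficiently small $\eta>0$. Choose $n=\lfloor e^{(1-2\delta)\eta^2r}\rfloor$ sign vectors independently and uniformly. Let $G\subseteq G'$ be the graphs joining pairs with correlation at least $(1+\delta)\eta$ and at least $\eta$, respectively. The gap between them is $\delta\eta/r$.

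By the standard estimate for binomial tails, a pair is an edge of $G$ with probability

$$
\exp\{-r[(1+\delta)^2\eta^2/2+O(\eta^4)]+o(r)\}.
$$

The three vertices of a triangle of $G'$ must all agree in at least $(1+3\eta)r/4$ coordinates. By Chernoff's bound, this has probability at most $\exp\{-r[3\eta^2/2+O(\eta^3)]\}$.

The expected number of triangles of $G'$, divided by the expected number of edges of $G$, is thus at most

$$
\exp\{r\eta^2[-\delta+\delta^2/2+O(\eta)]+o(r)\}=o(1).
$$

For small $\delta$, the expected number of edges is at least $n^{3/2-\alpha/2}$. The rank of the map on $H_1$ between the clique complexes is at least the number of edges of $G$, minus $n$, minus the number of triangles of $G'$. Some outcome therefore carries $(1-o(1))n^{3/2-\alpha/2}$ loops. This proves Eq. (12) for $l=1$.

### 2. Dimensions $l\ge3$

Fix a large integer $m$. Let $\Omega$ be the set of integer vectors in $[-m,m]^l$ with coordinate sum zero, so that $|\Omega|\ge(m/l)^{l-1}$. Let $r$ tend to infinity through multiples of $|\Omega|$, and put $n=(2m+1)^r$.

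There are $|\Omega|^{r-o(r)}$ matrices of size $r\times l$ whose rows contain every element of $\Omega$ equally often. The columns of each sum to zero. By symmetry, all columns have the same squared norm $a$, and two different columns of one matrix have inner product $-a/(l-1)$.

At most $e^r(\sum_{j\in\mathbb Z}e^{-j^2})^r\le5^r$ points of $\mathbb Z^r$ have squared norm at most $r$. We can thus greedily color the integer points of $[-m,m]^r$ with $5^r$ colors so that distinct points of one color have squared distance greater than $r$.

Keep the matrices with the most frequent sequence of column colors. If $m$ is large enough, their number is

$$
M\ge5^{-lr}|\Omega|^{r-o(r)}\ge n^{l-1-\alpha/2}.
$$

Let $Z_i$ be the set of their $i$th columns. For each $i<j$, reserve $2r$ coordinates. On these, write $z\in Z_i$ as $(m+z,m-z)$, write $z\in Z_j$ as $(m-z,m+z)$, and put zeros for the other families.

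This gives families $\Phi_i$ as in Appendix C, with $\lambda=2m(l-1)$ and $\nu=2(l-1)(m^2r+a)$. Inner products between different families equal $2m^2r-2\langle z,z'\rangle$. Set

$$
h=2m^2r+\frac{2a}{l-1},\qquad h'=h-\frac{2r}{l^2}.
$$

Each retained matrix gives an $(l-1)$-simplex of $Y(h)$. Any simplex of $Y(h')$ with one vertex $z_i$ from each family satisfies

$$
\Big\|\sum_iz_i\Big\|^2\le la+l(l-1)\Big(-\frac a{l-1}+\frac r{l^2}\Big)<r.
$$

Suppose a retained simplex could be extended in $Y(h')$ by some $z_i'\in Z_i$. Replacing $z_i$ by $z_i'$ in this inequality would give $\|z_i'-z_i\|^2<r$, contrary to the coloring. All $M$ retained simplices are therefore maximal in $Y(h')$.

Let $Y'\subseteq Y(h)$ consist of the simplices that miss at least one family. In any complex obtained from $Y'$ by taking links and deleting vertices, vertices of one family are adjacent. Such a complex has at most $l$ components. Iterating the Mayer–Vietoris inequality

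$$
\tilde\beta_p(\Gamma)\le\tilde\beta_p(\Gamma-v)+\tilde\beta_{p-1}(\operatorname{lk}v),
$$

as in Ref. [7], gives $\tilde\beta_{l-2}(Y')\le l(ln)^{l-2}$.

The boundary map from the span of the retained simplices to $\tilde H_{l-2}(Y')$ thus has a kernel of dimension at least $M-l(ln)^{l-2}=(1-o(1))M$. Each nonzero element of this kernel can be completed to a cycle by a chain in $Y'$. That cycle has a nonzero coefficient on a maximal simplex of $Y(h')$, so it is not a boundary there.

Equation (C1) now gives $(1-o(1))n^{l-\alpha/2}$ holes across a gap $\Theta(1/r)$. This completes the proof of Eq. (12).

### 3. A hole of high dimension

By Hoeffding's inequality and a union bound, there are $n=\lfloor e^{r/20}\rfloor$ vectors in $\{\pm1\}^r$ whose pairwise correlations lie in $[-1/2,1/2]$. Add their negatives, and encode all $2n$ vectors as in Appendix E 1.

At squared thresholds between $3/(2r)$ and $7/(4r)$, only opposite vectors are nonadjacent. The complex is then the boundary of a cross-polytope, a sphere of dimension $n-1$. Taking $r=\lfloor c_0/(4\epsilon)\rfloor$ in Eq. (5) gives a hole of lifetime above $\epsilon$ in dimension $2^{\Omega(1/\epsilon)}$. Equation (11) supplies the matching upper bound.
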